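# Variance Reduction Without Full Passes: A Tight Time–Memory Trade-off for Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced methods for finite-sum bilevel optimization rely on one of two resources. SABA stores vectors for each of the $N=m+n$ components. SBO-LSVRG stores only a few vectors, but occasionally orders a full pass over the data. We ask what can be achieved with neither resource, when components arrive uniformly at random and memory is nearly linear in the dimension $d$. For $\operatorname{polylog}(N/\epsilon)\le d\le m$, inner dimension at most $d$, and $n=\mathcal O(m)$, we prove that
$$\tilde\Theta\Big(\frac{N^2}{d}+\frac{N}{\sqrt d\,\epsilon}\Big)$$
samples are necessary and sufficient to reach squared hypergradient norm $\epsilon$. The sum therefore behaves as if it had $N^2/d$ terms. The lower bound covers all randomized methods, with derivatives of every order. It shows that for $d\ll N^{2/3}$ the rate $N^{2/3}/\epsilon$ of the two methods cannot survive the loss of both resources. Conversely, $N$ additional bits restore the rate $\tilde{\mathcal O}(N+\sqrt N/\epsilon)$.

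## 1 Introduction

Hyperparameter selection and data reweighting lead to the finite-sum bilevel problem
$$\min_{x\in\mathbb R^d}\Phi(x)=F(y^\star(x),x),\qquad y^\star(x)=\arg\min_{y\in\mathbb R^p}G(y,x),\tag{StoBO}$$
where $F=\frac1m\sum_jF_j$ and $G=\frac1n\sum_iG_i$. The single-loop framework of Dagréou et al. (2022) moves a triple $z=(y,v,x)$ along estimates of $D=\frac1n\sum_iD_i^G+\frac1m\sum_jD_j^F$, where
$$D_i^G(z)=\big(\nabla_yG_i,\ \nabla^2_{yy}G_i\,v,\ \nabla^2_{xy}G_i\,v\big),\qquad D_j^F(z)=\big(0,\ \nabla_yF_j,\ \nabla_xF_j\big).$$

SABA estimates $D$ from a table of $\mathcal O(N(d+p))$ numbers, where $N=m+n$. SBO-LSVRG (Anonymous) reports the same rate with $\mathcal O(d+p)$ numbers. That paper compares methods by a weighted sum of time and space, and proposes federated learning as an application.

This comparison leaves out a third resource. SABA can use whichever component turns up, whereas an SBO-LSVRG snapshot requires visiting each component exactly once. A server whose clients check in at random cannot order such a visit. It can wait for every client, but it must then remember which ones it has already counted. *How much of the memory saving is paid for by control over the indices?*

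**Table 1:** Methods for (StoBO), with logarithmic factors omitted. The tables of SABA and SFFBA can be initialized by waiting for every index.

| Method | Chooses indices | Samples | Memory |
|---|---|---|---|
| SABA (Dagréou et al., 2022) | no | $N+N^{2/3}/\epsilon$ | $N(d+p)$ |
| SBO-LSVRG (Anonymous) | yes | $N+N^{2/3}/\epsilon$ | $d+p$ |
| SPABA (Chu et al., 2025) | yes | $N+\sqrt N/\epsilon$ | $d+p$ |
| SFFBA (Chu et al., 2025) | no | $N+\sqrt N/\epsilon$ | $N(d+p)$ |
| **Theorem 1**, any $w\le N$ | no | $N^2/w+N/(\sqrt w\,\epsilon)$ | $w+d+p$ |
| **Theorem 2**, every method | no | $\Omega\big(m^2/d+m/(\sqrt d\,\epsilon)\big)$ | $d$ |

**Contributions.**

- a) We prove a time–memory lower bound for finite-sum optimization with randomly arriving components. It holds for the outer sum alone and, at high accuracy, for the inner sum alone.
- b) We match it up to logarithmic factors at nearly linear memory, with a method whose memory is counted in bits.
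- c) We show that, at this memory, no method improves on plain averaging by more than logarithmic factors between about $d$ and $m^2/d$ samples, even on quadratics with condition number one.

## 2 Preliminary

Throughout, $d,p\le N$ and $\ell=\lceil\log_2(N/\epsilon)\rceil$. A tilde on $\mathcal O$ or $\Theta$ hides powers of $\ell$. The letters $c$ and $C$ denote small and large positive constants. They are absolute in the lower bounds and may depend on $L$ and $\mu$ in the upper bounds.

### 2.1 Assumptions

Fix constants $L\ge2$ and $0<\mu\le1/2$.

**Assumption 1 (Convexity).** *Each $G(\cdot,x)$ is $\mu$-strongly convex.*

**Assumption 2 (Smoothness).** *The maps $\nabla F_j$, $\nabla G_i$, $\nabla^2_{yy}G_i$ and $\nabla^2_{xy}G_i$ are $L$-Lipschitz.*

**Assumption 3 (Boundedness).** *The quantities $\sup_x\|\nabla_yF(y^\star(x),x)\|$, $\Phi(0)-\inf\Phi$ and $\|y^\star(0)\|$ are at most $L$. Also, $\|\nabla F_j(0,0)\|,\|\nabla G_i(0,0)\|\le LN$.*

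The last condition only keeps the word length logarithmic. As usual for finite sums, the gradient variance is not assumed to be bounded by a constant.

**Definition 1 (Sampled method).** An *$S$-bit sampled method* runs for $T$ rounds. In each round it does the following.

1. It receives fresh independent uniform indices $i\in[n]$ and $j\in[m]$.
2. It obtains the values and all existing derivatives of $G_i$ and $F_j$ at up to $N/\epsilon$ adaptively chosen points.
3. It passes a state of $S$ bits to the next round.

Computation within a round is unrestricted. The round number and a read-only random seed are free. The output $\hat x$ is a function of the final state and the seed. The method *solves* an instance if $\|\nabla\Phi(\hat x)\|^2\le\epsilon$ with probability at least $2/3$.

### 2.2 Useful Lemmas

Let $v^\star(x)=-[\nabla^2_{yy}G]^{-1}\nabla_yF$, evaluated at $(y^\star(x),x)$. Let $\Pi$ be the projection onto $Z=\{(y,v,x):\|v\|\le L/\mu\}$. The first lemma is the usual single-loop descent inequality, written so that it also absorbs rounding errors.

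**Lemma 1 (Inexact descent).** *There are constants $\rho,\gamma,\nu\in(0,1]$ with the following property. Put $A=\operatorname{diag}(\rho I,\rho I,\gamma I)$ and*
$$E(z)=\|y-y^\star(x)\|+\nu\|v-v^\star(x)\|,\qquad \mathcal L=\Phi-\inf\Phi+E^2,\qquad W=\|\nabla\Phi\|^2+E^2.$$
*For $z,z^+\in Z$ and $e=\|z^+-\Pi(z-AD(z))\|$,*
$$\mathcal L(z^+)\le\mathcal L(z)-cW(z)+Ce^2,\qquad\|z^+-z\|^2\le CW(z)+2e^2.$$

The second lemma says that a small memory does not notice when one index never arrives.

**Lemma 2 (A missing index).** *A deterministic program with $2^s$ states and time-dependent transitions reads $T\le c(M+M^2/s)$ indices, where $M\ge2$. Let $P$ and $P_j$ be the laws of its final state when the indices are independent and uniform on $[M]$ and on $[M]\setminus\{j\}$, respectively. Then $\frac1M\sum_j\operatorname{TV}(P,P_j)\le1/100$.*

## 3 Complexity Analysis of Sampled Methods

### 3.1 The Method

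We combine the recursive estimator of SARAH and SPIDER with a slow replacement for the full pass.

Write $\operatorname{rd}$ for rounding toward zero on a grid fine enough that the Euclidean error is at most $\omega$. A *sweep* at $z$ splits $[m]$ into windows of at most $w$ indices and spends $\lceil m\ln(100NI)\rceil$ rounds on each window. Here $I$ is the number of iterations. A $w$-bit mask records which indices of the current window have arrived. At the first arrival of such an index $j$, the vector $\operatorname{rd}(D^F_j(z)/m)$ is added to an accumulator. The inner sum is then treated in the same way. For $w\le N$, a sweep takes $T_{\rm sw}=\mathcal O(\ell N^2/w)$ rounds.

**Algorithm 1.** Set $I=\lceil C/\epsilon\rceil$, $q=\lceil\sqrt{T_{\rm sw}}\rceil$, $b=\lceil Cq\rceil$, $\omega=1/((N+qb+1)\sqrt I)$ and $z^0=0$. For $t=0,\dots,I-1$:

1. If $q$ divides $t$, let $g^t$ be the result of a sweep at $z^t$.
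2. Otherwise, start from $g^{t-1}$ and spend $b$ rounds. In each, add $\operatorname{rd}\big(\frac1b[(D_i^G+D_j^F)(z^t)-(D_i^G+D_j^F)(z^{t-1})]\big)$. Call the result $g^t$.
3. Set $z^{t+1}=\operatorname{rd}(\Pi(z^t-Ag^t))$.

Return $x^t$ for an index $t<I$ chosen uniformly by the seed.

### 3.2 Upper and Lower Bounds

**Theorem 1 (Upper bound).** *Let Assumptions 1–3 hold and let $1\le w\le N$. Algorithm 1 solves (StoBO) with $w+\mathcal O((d+p)\ell)$ bits and*
$$T=\mathcal O\Big(\frac{\ell N^2}{w}+\frac{\sqrt\ell\,N}{\sqrt w\,\epsilon}\Big).$$

Our main result is the converse.

**Theorem 2 (Lower bound).** *Let $\epsilon\le c$. Take $M=m$, or take $M=n$ and assume in addition that $\epsilon\le cd/(\ell^5n^2)$. Suppose $C\ell^2\le d\le\min(M,S)$. If an $S$-bit sampled method solves every instance of sizes $(m,n,d,p)$ satisfying Assumptions 1–3, then*
$$T\ge c\Big(M+\frac{M^2}{S}\Big)\Big(1+\frac{\sqrt d}{\ell^4M\epsilon}\Big).$$

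For $M=m$ and $\epsilon\ge d^2/m^4$, the hard instances also have a $1$-Lipschitz $\nabla^2F$ and a quadratic $G$. In that range, the higher-order smoothness assumed for SABA and SBO-LSVRG does not help.

**Corollary 1 (Tight trade-off).** *Let $n=\mathcal O(m)$ and $\epsilon\le c$.*

*(i) If $C\ell^2\le d\le m$, $p\le d$ and $Cd\ell\le S\le d\ell^{\mathcal O(1)}$, the optimal number of rounds is $\tilde\Theta\big(N^2/d+N/(\sqrt d\,\epsilon)\big)$.*

*(ii) If $C^2\ell^3\le S\le m$, the optimal number of rounds in the worst case over dimensions $d,p\le S/(C\ell)$ is $\tilde\Theta\big(N^2/S+N/(\sqrt S\,\epsilon)\big)$.*

*Proof.* For (i), apply Theorem 1 with $w=d$, and Theorem 2. For (ii), apply Theorem 1 with $w=\lfloor S/2\rfloor$, and Theorem 2 with $d=\lfloor S/(C\ell)\rfloor$. ∎

In polylogarithmic dimension, the coefficient of $1/\epsilon$ in (i) is $\tilde\Theta(N)$, as for full gradient descent. The coefficient $N^{2/3}$ becomes attainable only at $d\approx N^{2/3}$. On the other hand, Theorem 1 with $w=N$ shows that one bit per component can replace the vectors stored by SABA and SFFBA.

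**Corollary 2 (Single-level and minimax optimization).** *With one component per round, the bound of Theorem 2 for $M=m$ also holds for single-level finite sums and for nonconvex–strongly-concave minimax finite sums.*

*Proof.* In that case the hard components $F_j$ depend only on $x$. For the minimax problem use $F_j(x)-\|y\|^2/2$. ∎

Under the Polyak–Łojasiewicz inequality, variance reduction is valued for its linear convergence. The next theorem shows how long that convergence is delayed.

**Theorem 3 (No early variance reduction).** *Let $C\log m\le d\le S\le T\le cm^2/S$. For every $S$-bit sampled method there are $b_1,\dots,b_m$ in the unit ball of $\mathbb R^d$ such that, with $F_j=\frac12\|x-b_j\|^2$,*
$$\mathbb E\|\nabla\Phi(\hat x)\|^2\ge\frac{c\,d}{S\log m}\cdot\frac1T.$$

Averaging the observed $b_j$ gives error $\mathcal O(1/T)$ with $\mathcal O(d\log m)$ bits. At that memory, averaging is optimal within a factor $\mathcal O(\log^2m)$ over the whole range.

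**Idea of the lower bound.** A good estimate of a $d$-dimensional mean reveals whether a given vector was left out, because its error then correlates with that vector. This already happens at accuracy about $\sqrt d/M$. By Lemma 2, reaching this accuracy takes about $M^2/S$ rounds. We then construct an objective that requires about $\sqrt d/(M\epsilon)$ such means to be found in succession. Their number can far exceed $d$, so the objective reuses coordinates as a binary counter reuses digits.

## 4 Related Works

**Variance reduction.** The recursive estimator is due to Nguyen et al. (2017) and Fang et al. (2018). Its bilevel versions, including the projection of $v$, are due to Dagréou et al. (2023) and Chu et al. (2025), and Theorem 1 adapts their analysis. ZeroSARAH (Li et al., 2021) and SFFBA avoid repeated full gradients by storing vectors for every index. SILAGE (Sokolov et al., 2026) reduces this storage by working with groups of components, which requires control over the indices.

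**Oracle lower bounds.** In our notation, Peng et al. (2026) prove $\Omega(m+\sqrt m/\epsilon)$ for randomized methods on individually smooth sums. Theorem 2 is polynomially larger when access is sampled and memory is small. We take from their work the use of gated tables with an exact hidden mean, and the way stage costs are added. The bounded radial map goes back to Carmon et al. (2020). Their constructions give every stage its own coordinates, which would not fit in our memory. Low-dimensional hard functions are known for exact gradients (arXiv:2612.39689). We give a separate construction because we need a finite sum that exposes one table at a time. Arjevani et al. (2020) find a quadratic dependence on the number of components when indices are concealed. In our model they are visible.

**Memory lower bounds.** The closest work is the random-query model of Raz & Zhan (2020). They prove quadratic time–space bounds for coupon collection and for zero-error computation of Boolean functions. Dinur (2023) obtains bounded-error versions, including for Majority. The windowed sweep and the idea behind Lemma 2 belong to this line of work. Those results concern means at resolution $1/M$. Lemma 3 below retains the same cost at resolution about $\sqrt d/M$, which is what makes the $1/\epsilon$ term tight. Its correlation test comes from tracing attacks in privacy (Dwork et al., 2015).

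## 5 Future Work

Three gaps remain. For a prescribed $d\ll S\ll m$, our bounds agree on the term $m^2/S$ but differ by about $\sqrt{S/d}$ in the coefficient of $1/\epsilon$. For $n\gg m$, they match only at high accuracy. Finally, we have not tracked the dependence on $L/\mu$.

## 6 Conclusion

The small memory of snapshot methods depends on the ability to schedule a pass over the data. Without that ability, and with memory nearly linear in $d$, the optimal complexity is that of a sum with $N^2/d$ terms. One bit per component removes the loss.

## A Basic Facts

**A.1 Gaussian bounds.** If $\theta\sim\mathcal N(0,I_r/r)$ and $u$ is a unit vector, then $\mathbb P(\langle\theta,u\rangle\ge t)\le e^{-rt^2/2}$ for $t\ge0$, and $\mathbb P(|\|\theta\|-1|>0.1)\le2e^{-cr}$.

A standard Gaussian $M\times r$ matrix has expected operator norm at most $\sqrt M+\sqrt r$ (Davidson & Szarek, 2001). The variance of this norm is at most $1$ by the Gaussian Poincaré inequality. Its second moment is therefore at most $5M$ when $r\le M$.

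**A.2 Empty bins.** Throw balls independently into bins, and let $U$ be the vector of indicators of empty bins. Its entries are negatively associated (Dubhashi & Ranjan, 1998). Hence $\mathbb Ee^{\langle a,U\rangle}\le\prod_j\mathbb Ee^{a_jU_j}$ whenever the entries of $a$ have a common sign. For general $a$, split it into positive and negative parts and apply Cauchy–Schwarz and Hoeffding's lemma. This gives
$$\mathbb Ee^{\langle a,U-\mathbb EU\rangle}\le e^{\|a\|^2/4}.$$
For an event $\mathcal A$ of positive probability, take $a=2\mathbb E[U-\mathbb EU\mid\mathcal A]$ and apply Jensen's inequality conditionally on $\mathcal A$. We obtain
$$\|\mathbb E[U\mid\mathcal A]-\mathbb EU\|^2\le\ln(1/\mathbb P(\mathcal A)).\tag{1}$$

## B Missing Proofs

### B.1 Proof of Lemma 1

The maps $D_i^G$ and $D_j^F$ are $C$-Lipschitz on $Z$. The point $(y^\star(x),v^\star(x),x)$ lies in $Z$, and $D$ equals $(0,0,\nabla\Phi(x))$ there. With strong convexity, this shows in turn that $y^\star$, $v^\star$ and $\nabla\Phi$ are Lipschitz. It also gives $\|D(z)\|\le\|\nabla\Phi(x)\|+CE(z)$, which proves the second inequality.

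Set $\rho=1/L$, $\alpha=\rho\mu/2$ and $(\bar y,\bar v,\bar x)=\Pi(z-AD(z))$. With $y^\star$ and $v^\star$ evaluated at $x$,
$$\|\bar y-y^\star\|\le(1-2\alpha)\|y-y^\star\|,\qquad\|\bar v-v^\star\|\le(1-2\alpha)\|v-v^\star\|+C\|y-y^\star\|.$$
For small $\nu$, it follows that
$$E(z^+)\le(1-\alpha)E(z)+C\|x^+-x\|+Ce.$$
Moreover, $\|x^+-x+\gamma\nabla\Phi(x)\|\le C\gamma E(z)+e$. For small $\gamma$, Young's inequality and the smoothness of $\Phi$ now give
$$E(z^+)^2\le(1-\tfrac\alpha2)E(z)^2+C\gamma^2\|\nabla\Phi(x)\|^2+Ce^2,$$
$$\Phi(x^+)\le\Phi(x)-\tfrac\gamma2\|\nabla\Phi(x)\|^2+C\gamma E(z)^2+e^2/\gamma,$$
where $C$ does not depend on $\gamma$. Add the two inequalities and fix $\gamma$ small enough. ∎

### B.2 Proof of Theorem 1

First consider an ideal run in which sweeps miss no index and registers never overflow. The error $g^t-D(z^t)$ is then a martingale started at the last sweep, plus rounding errors of total norm at most $(N+qb)\omega$. The errors $e_t$ of Lemma 1 therefore satisfy
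$$\mathbb Ee_t^2\le\frac Cb\sum_{k=q\lfloor t/q\rfloor}^{t-1}\mathbb E\|z^{k+1}-z^k\|^2+\frac2I.$$
Let $\Sigma_e=\sum_{t<I}\mathbb Ee_t^2$ and $\Sigma_W=\sum_{t<I}\mathbb EW(z^t)$. Summing and applying Lemma 1,
$$\Sigma_e\le\frac{Cq}b(\Sigma_W+\Sigma_e)+2,\qquad c\Sigma_W\le\mathcal L(0)+C\Sigma_e.$$
When $b/q$ is a large constant, both sums are $\mathcal O(1)$. By Markov's inequality and the choice of $I$, the output fails with probability at most $1/10$.

A real sweep misses a given index with probability at most $1/(100NI)$. Thus all sweeps are complete with probability at least $0.99$.

In the ideal run, $\sum_t\|z^{t+1}-z^t\|^2\le C$ with probability at least $0.99$, and then $\max_t\|z^t\|\le C\sqrt I$. By Assumption 3, every stored coordinate is then at most $\operatorname{poly}(N/\epsilon)$ grid steps in size, so $\mathcal O(\ell)$ bits suffice for it. The real run therefore agrees with the ideal one with probability at least $0.98$.

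The state consists of the mask and a constant number of vectors. The number of rounds is at most $(I/q+1)T_{\rm sw}+Ib=\mathcal O(T_{\rm sw}+\sqrt{T_{\rm sw}}/\epsilon)$. ∎

### B.3 Proof of Lemma 2

The stream defining $P_j$ is the uniform stream conditioned on an event of probability at least $1-T/M$. This settles the case $T\le M/100$.

Otherwise $T\le2cM^2/s$. Pad the stream with ignored indices and cut it into $B\le103T/M$ blocks of length $\lfloor M/2\rfloor$. Let $Y_b$ be the state after block $b$, and let $U_{b,j}$ indicate that $j$ is absent from that block. All expectations refer to the uniform stream. Put
$$\alpha=\mathbb EU_{b,j}\ge\tfrac12,\qquad X_{b,j}=\mathbb E[U_{b,j}\mid Y_{b-1},Y_b]/\alpha.$$
Condition on $Y_{b-1}$, apply (1) to each value of $Y_b$, and average. The entropy of $Y_b$ is at most $s$, so
$$\sum_j\mathbb E(X_{b,j}-1)^2\le4s.\tag{2}$$

Fix $j$. By Bayes' rule, $\Lambda_b=\prod_{b'\le b}X_{b',j}$ is the likelihood ratio of $(Y_1,\dots,Y_b)$ under the two streams. It is a nonnegative martingale. Let $\tau$ be the first $b$ with $\Lambda_b\ge2$, or $B$ if there is none. Then $(1-\Lambda_B)_+\le|1-\Lambda_\tau|$. Orthogonality of martingale increments gives
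$$\operatorname{TV}(P,P_j)^2\le\mathbb E(\Lambda_\tau-1)^2\le4\sum_b\mathbb E(X_{b,j}-1)^2.$$
By (2) and Jensen's inequality, the average distance is at most $4\sqrt{sB/M}\le4\sqrt{206c}\le1/100$. ∎

### B.4 Proof of Theorem 2

Steps 1–3 use only that $C\ell\le r\le M\le2^\ell$ and $S\ge\ell$, for a block dimension $r$. These conditions make $\ell$ and $M$ large. Put $T_0=\lfloor c(M+M^2/S)\rfloor$.

**STEP 1: One mean takes $T_0$ rounds.** A *table* is generated from independent vectors $\theta,\xi_1,\dots,\xi_M\sim\mathcal N(0,I_r/r)$ by
$$\beta=16\sqrt{\ell/r}\le1,\qquad\sigma=\beta M,\qquad\eta_j=\xi_j-\frac1M\sum_l\xi_l,\qquad a_j=\theta+\sigma\eta_j.$$
Its rows $a_j$ have mean exactly $\theta$. Call the table *regular* if $0.9\le\|\theta\|\le1.1$ and $\max_j\|a_j\|\le6\sigma$. By A.1, regularity fails with probability at most $CMe^{-cr}$.

A nonzero vector $z$ *hits* $\theta$ if $\langle\theta,z\rangle\ge\|z\|/2$. A vector independent of $\theta$ hits it with probability at most $e^{-r/8}$. For a regular table, every vector within distance $0.1$ of $\theta$ hits it.

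A *reader* is a deterministic $S$-bit procedure with a fixed initial state that sees $(j_t,a_{j_t})$ in rounds $t=0,\dots,T_0$. The index $j_0$ is fixed, and the others are independent and uniform. In each round the reader lists at most $2^{\ell+1}$ vectors.

**Lemma 3.** *A reader lists a vector hitting $\theta$ with probability at most $1/25$.*

*Proof.* Let $\mathcal H$ be this event. On $\mathcal H$, let $u$ be the first hitting vector, normalized to unit length. Define
$$\mathcal A_j=\mathcal H\cap\{\langle\eta_j,u\rangle\le-\beta/4\}.$$

For a fixed table, simulate the reader and stop at the first hit. Keep the round number, the current index and the state that entered the round. This program uses at most $S+3\ell+1\le5S$ bits, and its final state determines $\mathcal H$ and every $\mathcal A_j$. Lemma 2 applies to it.

Let $\mathbb P$ and $\mathbb P_j$ denote the two experiments of Lemma 2 with the table random as well. Averaging over the table and writing $\operatorname{avg}_j=\frac1M\sum_j$,
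$$\mathbb P(\mathcal H)\le\operatorname{avg}_j\mathbb P_j(\mathcal H)+0.01,\qquad\operatorname{avg}_j\mathbb P_j(\mathcal A_j)\le\operatorname{avg}_j\mathbb P(\mathcal A_j)+0.01.\tag{3}$$

Let $\Xi$ be the matrix with rows $\xi_j$. Every unit vector $u$ satisfies $\sum_j\langle\eta_j,u\rangle^2\le\|\Xi\|^2$. By A.1,
$$\operatorname{avg}_j\mathbb P(\mathcal A_j)\le\frac{16\,\mathbb E\|\Xi\|^2}{M\beta^2}\le\frac{80}{r\beta^2}<\frac1{3\ell}.\tag{4}$$

Now put $\zeta_j=\eta_j+\beta\theta$. For $l\ne j$,
$$\operatorname{Cov}(\zeta_j,a_l)=(\beta-\sigma/M)I_r/r=0.$$
So $\zeta_j$ is independent of $(a_l)_{l\ne j}$, and its covariance is at most $2I_r/r$. Under $\mathbb P_j$ with $j\ne j_0$, the reader never sees $a_j$. Its whole list, which has at most $2^{3\ell+1}$ entries, is then independent of $\zeta_j$.

Except with probability $2^{3\ell+1}e^{-4\ell}$, every normalized entry $u$ of the list therefore has $\langle\zeta_j,u\rangle\le\beta/4$. If such an entry hits $\theta$, then $\langle\eta_j,u\rangle\le\beta/4-\beta/2$. Hence
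$$\mathbb P_j(\mathcal H)\le\mathbb P_j(\mathcal A_j)+2^{3\ell+1}e^{-4\ell}\qquad(j\ne j_0).\tag{5}$$
Combining (3)–(5) gives $\mathbb P(\mathcal H)\le0.02+\frac1{3\ell}+\frac1M+2^{3\ell+1}e^{-4\ell}\le\frac1{25}$. ∎

**STEP 2: Place many means in few coordinates.** Let $1\le H\le\ell$ and $K=2^H-1$. Draw $K$ independent tables, with means $\theta_k$ and rows $a_{k,j}$. Let $h(k)$ be the exponent of $2$ in $k$. Write $x=(x_0,\dots,x_{H-1})$ with $x_h\in\mathbb R^r$, and say that $x$ hits $\theta_k$ if $x_{h(k)}$ does. Define
$$[z]=\sqrt{1+\|z\|^2},\qquad\pi(z)=\frac z{[z]},\qquad R_h=2^{h/2},\qquad u_k(x)=\langle\theta_k,x_{h(k)}\rangle-\tfrac12[x_{h(k)}].$$
If $x$ does not hit $\theta_k$, then $u_k(x)<0$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Set
$$\psi_h(u)=\int_0^u\chi(1+t)\Big(1-\chi\big(\tfrac t{2R_h}\big)\Big)dt,\qquad V_k=12\sum_{l=1}^kR_{h(l)}.$$
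The function $\psi_h$ is nondecreasing and vanishes for $u\le0$. It is at most $4R_h$ and has slope $1$ on $[1,2R_h]$. A geometric sum gives $V_{2^h}\le C2^h$.

Given $x$, run the following random binary search. Start with $J=0$. For $h=H-1,\dots,0$, propose $k_h=J+2^h$ and accept it with probability $\chi(u_{k_h}(x)/R_h)$. Acceptance replaces $J$ by $k_h$. Let $\mathsf E_x$ denote expectation over this search, with $J$ now its final value. With $\delta=1/100$, put
$$f^0(x)=\delta\sum_h[x_h]-\mathsf E_x\Big[V_J+\sum_h\psi_h(u_{k_h}(x))\Big],\qquad g_j(x)=\mathsf E_x\big\langle a_{J+1,j},\pi(x_{h(J+1)})\big\rangle.$$
The inner product is taken to be zero when $J=K$. Let $f_j=f^0-g_j$, and let $f$ and $g$ be the averages over $j$. The function $g$ has the same formula as $g_j$, with $\theta_{J+1}$ in place of $a_{J+1,j}$.

The *$k$-th truncation* of $(f^0,g_j)$ is obtained by replacing $u_l$ with $-1$ for all $l\ge k$. In it $J\le k-1$, so it depends only on tables $1,\dots,k-1$ and on the row $a_{k,j}$.

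**Lemma 4.** *(a) Near a point that hits none of $\theta_k,\dots,\theta_K$, the pair $(f^0,g_j)$ equals its $k$-th truncation. For $k\ge2$, the $k$-th and $(k-1)$-th truncations agree near a point that does not hit $\theta_{k-1}$.*

*If all tables are regular, then also:*

*(b) $\|\nabla f(x)\|\ge1/400$ unless $x$ hits $\theta_K$.*

*(c) $f(0)-\inf f\le C2^H$ and $\|\nabla f_j(0)\|\le6\sigma$. For $q=2,3$, we have $\|\nabla^qf^0\|\le CH^{q+1}$. For $0\le q\le3$, we have $\|\nabla^qg\|\le CH^q$ and $\|\nabla^qg_j\|\le CH^q\sigma$.*

*Proof.* (a) Where $u_l<0$, both its acceptance probability and its $\psi$ term vanish.

(b) Suppose $\|\nabla f(x)\|<\delta/4$. We show by downward induction on $h$ that every decision of the search at $x$ is deterministic.

Assume this above level $h$, so that $k=k_h$ is determined. Abbreviate $z=x_h$, $\theta=\theta_k$, $\pi=\pi(z)$ and $\kappa=\langle\theta,\pi\rangle$. The final value $J+1$ lies in $(k-2^h,k+2^h]$, and $k$ is the only integer of level $h$ in this interval. Therefore
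$$\nabla_{x_h}f=\delta\pi-Q\Big(\theta-\frac\pi2\Big)-\mathsf P_x(J=k-1)\,\frac{\theta-\kappa\pi}{[z]},\qquad Q=\psi_h'(u_k)+\frac{\chi'(u_k/R_h)}{R_h}\Delta.\tag{6}$$
Here $\Delta$ is the expected reward if $k$ is accepted, minus the expected reward if it is rejected. The reward is the sum of the expressions inside $\mathsf E_x$ in $f^0$ and $g$.

Acceptance gives $J\ge k$ and rejection gives $J\le k-1$. Hence
$$\Delta\ge12R_h-4\sum_{h'<h}R_{h'}-2.2\ge0,$$
and $Q\ge\psi_h'(u_k)\ge0$. Since $1-\|\pi\|^2=[z]^{-2}$, equation (6) gives
$$-\big\langle\nabla_{x_h}f,\ \theta/\|\theta\|\big\rangle\ge-\delta+0.4\,Q+0.9\,\mathsf P_x(J=k-1)\,[z]^{-3}.\tag{7}$$
If $1\le u_k\le2R_h$, then $Q\ge1$ and (7) contradicts our supposition. So either $u_k<1$ and $k$ is surely rejected, or $u_k>2R_h$ and $k$ is surely accepted. This completes the induction.

Suppose now that the final value satisfies $J<K$. Then $k=J+1$ was proposed and rejected, at the level of the lowest zero digit of $J$. Thus (6) holds with $u_k<1$ and $\mathsf P_x(J=k-1)=1$.

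If $\|z\|\le3$, the right side of (7) exceeds $0.018$, a contradiction. Otherwise $\|\pi\|^2>0.9$ and $\kappa=\frac12+u_k/[z]<0.82$. There are two cases.

- If $\kappa\le0$, then (6) gives $\langle\nabla_{x_h}f,\pi\rangle\ge0.9\delta$.
- If $\kappa>0$, the coefficient of $\pi$ in (6) is at least $\delta$. The component of the gradient orthogonal to $\theta$ then has norm at least $\delta\sqrt{0.9-0.82^2/0.81}>\delta/4$.

Both are contradictions. Hence $J=K$, so $u_K>0$ and $x$ hits $\theta_K$.

(c) The reward is $0$ at the origin and at most $C2^H$ everywhere, which bounds the gap. The only nonzero block of $\nabla f_j(0)$ is $-a_{1,j}$.

For $1\le q\le4$, the $q$-th derivatives of $[z]$ and of $u_k$ are $\mathcal O([z]^{1-q})$, where $z$ is the relevant block. Wherever $\chi(u_k/R_h)$ is not locally constant, $[z]\ge u_k\ge R_h$. So the $q$-th derivative of an acceptance probability at level $h$ is $\mathcal O(R_h^{-q})$.

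Let $p_\iota(x)$ be the probability of a string $\iota$ of decisions at levels $H-1,\dots,h$. We claim that
$$\sum_\iota\|\nabla^qp_\iota(x)\|\le C(H/R_h)^q\qquad(0\le q\le3).\tag{8}$$
There are at most $H^q$ ways to assign the derivatives to levels. For each assignment, sum over the decisions from last to first. An undifferentiated level contributes $1$, and a level differentiated $q'$ times contributes $\mathcal O(R_h^{-q'})$. This proves (8).

The bounds for $g$ and $g_j$ follow from (8) with $h=0$ and the product rule. For $f^0$, note that $V_J=\sum_hV_{2^h}\mathbf 1\{k_h\text{ is accepted}\}$. The terms belonging to level $h$ have size $\mathcal O(R_h^2)$ and bounded derivatives, and they depend only on decisions at levels $h$ and above. By (8), each level contributes $\mathcal O(H^q)$ when $q\in\{2,3\}$. ∎

**STEP 3: Add the costs of the stages.**

**Lemma 5.** *Consider an $S$-bit method that, on receiving a uniform index $j$, may query all derivatives of $f^0$ and $g_j$ at $2^\ell$ points. If $T\le KT_0/2$, its output hits $\theta_K$ with probability at most $1/10$.*

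*Proof.* Fix the seed, and count the output as one more query in round $T$. Let $t_0=1$. For $k\ge1$, let $t_k$ be the first round with a query hitting one of $\theta_k,\dots,\theta_K$, or $\infty$ if there is none. Call stage $k$ *fast* if $t_k<\infty$ and $t_k-t_{k-1}\le T_0$.

If the output hits $\theta_K$, at least $K/2$ stages are fast. By Markov's inequality, it suffices to show that each stage is fast with probability at most $1/20$.

Run the method with the same indices on the $k$-th truncation. By Lemma 4(a), this run makes the same queries as the true run, up to and including the first query that hits one of $\theta_k,\dots,\theta_K$. Let $t'$ be the round in which the truncated run first hits $\theta_{k-1}$, with $t'=1$ if $k=1$.

The truncated run is independent of all tables after $k$. For $k\ge2$, its queries up to and including the first hit of $\theta_{k-1}$ are those of the run on the $(k-1)$-th truncation, so they are also independent of table $k$. Consider the event that the truncated run hits some $\theta_l$ with $l>k$, or hits $\theta_k$ before round $t'$. Its probability is at most
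$$2^{\ell+1}TKe^{-r/8}\le2^{5\ell+1}e^{-r/8}\le1/100.$$
Outside this event, a fast stage $k$ has $t_{k-1}=t'$, and the truncated run hits $\theta_k$ in one of the rounds $t',\dots,t'+T_0$.

Condition on the tables before $k$, on a finite value of $t'$, and on the indices through round $t'$. These data determine the state entering round $t'$. They are independent of table $k$, and the later indices remain independent and uniform. From round $t'$ onward, the truncated run is therefore a reader of table $k$ that lists block $h(k)$ of each query. By Lemma 3, stage $k$ is fast with probability at most $1/25+1/100=1/20$. ∎

**STEP 4: Rescale and embed in (StoBO).** Take $r=\lfloor d/\ell\rfloor$, so that $\sigma=\Theta(M\ell/\sqrt d)$. Coordinates of $x$ beyond the first $Hr$ are ignored. For a large constant $C_1$, put
$$\Gamma=500\sqrt\epsilon,\qquad\lambda=C_1\Gamma\ell^3\sigma,\qquad\tilde\varphi(x)=\Gamma\lambda\,\varphi(x/\lambda)\quad\text{for any function }\varphi.$$
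By Lemma 4(c), the initial gap of $\tilde f$ is at most $C_2\epsilon\ell^3\sigma2^H$ for a constant $C_2\ge1$. Let $H$ be the largest integer for which this expression is at most $1$. Then $H\le\ell$.

Suppose first that $H\ge1$. Then
$$K\ge c\Big(1+\frac{\sqrt d}{\ell^4M\epsilon}\Big).\tag{9}$$
All tables are regular with probability at least $0.99$. On that event we build an admissible instance with $\Phi=\tilde f$.

*Outer sum, $M=m$.* Take $F_j(y,x)=\tilde f_j(x)$ and $G_i(y,x)=\|y\|^2/2$. Lemma 4(c) gives $\|\nabla^2F_j\|\le C/C_1\le1$ and $\|\nabla F_j(0,0)\|\le6\Gamma\sigma\le N$. So Assumptions 1–3 hold. If $\epsilon\ge d^2/m^4$, then also $\|\nabla^3F\|\le C\Gamma\ell^4/\lambda^2\le1$, as claimed after the theorem.

*Inner sum, $M=n$.* Fix a smooth compactly supported function $\phi$ with $\phi(t)=t$ on $[-1,1]$. Take
$$G_i(y,x)=\tfrac12\|y\|^2-\phi(y_1)\tilde g_i(x),\qquad F_j(y,x)=\tilde f^0(x)-y_1.$$
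Lemma 4(c) gives $\|\nabla^2\tilde f^0\|\le1$ and
$$|\tilde g_i|\le CC_1\epsilon\ell^3\sigma^2,\qquad\|\nabla\tilde g_i\|\le C\sqrt\epsilon\,\ell\sigma,\qquad\|\nabla^2\tilde g_i\|\le C/C_1.$$
Choose $C_1$ large, and then the constant in $\epsilon\le cd/(\ell^5n^2)$ small. All three quantities are then below any prescribed constant. Thus Assumptions 1–3 hold, $y^\star(x)=(\tilde g(x),0,\dots,0)$, and $\Phi=\tilde f$.

In both cases the indices of the other level carry no information and can be included in the seed. By Lemma 4(b), $\|\nabla\Phi(\hat x)\|^2\le\epsilon$ forces $\hat x/\lambda$ to hit $\theta_K$. A method that solves every admissible instance achieves this with probability at least $0.99\cdot\frac23$. Lemma 5 then gives $T>KT_0/2$, and (9) proves the bound.

Finally, suppose $H<1$. This can happen only in the outer case, and it implies $\sqrt d/(\ell^4m\epsilon)\le C$. It therefore suffices to prove $T>T_0$. Use a single table, with rows padded by zeros, and take $F_j=\frac12\|x-\Gamma a_j\|^2$ and $G_i=\|y\|^2/2$. For a regular table this instance is admissible. A successful output has $\|\hat x/\Gamma-\theta\|\le1/500$, so its first block hits $\theta$. Lemma 3 gives $T>T_0$. ∎

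### B.5 Proof of Theorem 3

Apply Step 1 with $\ell=\lceil\log_2m\rceil$, $r=d$ and $M=\lceil C\sqrt{ST}\rceil$. The hypotheses give $r\le M\le m$ and $T\le T_0$.

Let $b_1,\dots,b_m$ consist of $\lfloor m/M\rfloor$ copies of each vector $a_j/(6\sigma)$, followed by zeros. For a regular table these vectors lie in the unit ball. Their mean is $\kappa\theta$ for a fixed number $\kappa\ge1/(12\sigma)$.

A reader can simulate the method on this instance. In each round, the seed decides whether to present a zero vector or a copy of the row just read, and which one. After fixing the seed, Lemma 3 shows that the output hits $\theta$ with probability at most $1/25$.

Hence there is a regular table for which the output misses $\theta$ with probability at least $0.9$. On that event,
$$\|\nabla\Phi(\hat x)\|^2=\|\hat x-\kappa\theta\|^2\ge\frac{\kappa^2}{100}\ge\frac{c\,d}{\ell M^2}\ge\frac{c'd}{ST\log m}.$$
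Taking expectations completes the proof. ∎
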